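\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assm}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ys}{{\mathcal{Y}^*}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}

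\title{A Short Convergence Proof for Distributed Optimization
with Global Constraints and Noisy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai, La, Zhang and Battou introduced a distributed stochastic
subgradient algorithm for convex problems in which the agents are
coupled by global constraints. Their main theorem gives (a) an error
bound for running averages and (b) almost sure convergence to the
optimal set of a penalized problem. We give a short, self-contained
proof of both statements from one inequality, which holds at every
iteration and for all step sizes. The decrease produced by the random
feasibility step pays directly for the disagreement that this step
creates among the agents, so the separate stability analysis in the
original proof is not needed. The argument also shows that the
iterates converge to a single optimal point.
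\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, dynamic consensus, Lyapunov function,
random projection.
\end{IEEEkeywords}

\section{Introduction}

When the parts of a network are run by different operators, a
requirement such as an end-to-end delay bound has to be met jointly by
agents who measure their costs with error and keep their decisions
private. Mai, La, Zhang and Battou~\cite{MLZB} designed an algorithm
for this situation. Each agent takes a noisy subgradient step on a
penalized objective, corrects a few randomly sampled local
constraints, and estimates the global constraint functions by dynamic
consensus. Their main result \cite[Theorem~3]{MLZB} bounds the error
of the running averages and establishes convergence with
probability~1 (w.p.1).

The difficulty in this theorem is a feedback loop. Disagreement among
the estimates biases the subgradient steps, and those steps make the
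iterates infeasible. The corrections, which are not scaled by the step
size, then move the iterates and create new disagreement. None of
these quantities is bounded in advance. We show that the loop
nevertheless needs no stability analysis of its own.

\subsection{Related Literature}

The proof in \cite{MLZB} is the only earlier one known to
us.\footnote{All comparisons and statement numbers refer to the arXiv
version of \cite{MLZB}; we have not compared it with the journal text.}
It starts from a descent inequality (Theorem~1 there) and deduces a
contraction for the distance to the feasible set (Corollary~1). It
then unrolls the consensus iteration, introduces a discounted sum of
all past errors, and couples three recursions to get a joint
contraction at large times (Theorem~2). A first convergence argument
shows that these errors vanish (Corollary~2). A second, with a
four-term Lyapunov function, gives the theorem.

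The random feasibility step is due to Polyak~\cite{Polyak}, and
Nedi\'c~\cite{Nedic} analyzed its combination with subgradient steps.
Our Lemma~\ref{lem:step} is a condensed form of their estimates as
adapted in \cite{MLZB}. Koshal et al.~\cite{KNS} track an aggregate by
dynamic consensus, but project exactly onto compact sets, so that the
loop above does not arise.

For time-varying networks, Alghunaim~\cite{Alg} recently used a
time-dependent quadratic norm to turn contraction over a window into
contraction at each step, in a study of gradient tracking for smooth
unconstrained problems. Lemma~\ref{lem:track} uses the same converse
Lyapunov idea, in the finite-sum form of Geiselhart et
al.~\cite{GGLW}, along with the standard positivity argument for
products of weight matrices (see \cite{NO}). The passage from our
inequality to almost sure convergence follows Robbins and
Siegmund~\cite{RS} and the usual argument for stochastic quasi-Fej\'er
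sequences (see \cite{CP}).

{\bf\em Our contributions:}
What is new is the way the loop is handled. Let $d_t$ be the distance
from the iterate to the feasible set. Up to terms that carry the step
size, one iteration lowers the expected squared distance to an optimal
point by a fixed multiple of $d_t^2$, and adds at most a fixed
multiple of $d_t^2$ to the expected squared disagreement. If the
disagreement is given a small enough weight, the first effect
outweighs the second. A single addition (Theorem~\ref{thm:drift}) thus
replaces Corollary~1, Theorem~2 and Corollary~2 of \cite{MLZB}. There
is no recursion for $d_t$, no discounted sum of past errors, and only
one convergence argument. We use no lemma of \cite{MLZB}, and we prove
the mixing estimate that we need. Beyond elementary facts, the only
result invoked is that a nonnegative supermartingale converges w.p.1
to a finite limit.

{\bf Notation:}
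All spaces are finite dimensional, $\N=\{0,1,\ldots\}$, and
$x^+=\max(x,0)$ componentwise. The norm $\|\cdot\|$ is Euclidean for
vectors and Frobenius for matrices. We write $P_{\mathcal S}$ and
$\dist_{\mathcal S}$ for the projection onto, and the distance to, a
closed convex set $\mathcal S$. The symbol $\cO(x)$ stands for a
quantity bounded in absolute value by a deterministic constant times
$x$. The constant never depends on the iteration or on the optimal
point $\wb$ under consideration.

\section{Setup and Algorithm}

Each agent $i$ in a set $\cA$ of $N$ agents has a variable $\yb_i$, a
cost $\phi_i$, and a local constraint set
\[
\cG_i=\{\yb_i\in\cG_{i0} : c_{ik}(\yb_i)\le 0
\text{ for all } k\in\tilde\cK_i\}.
\]
It contributes $\gb_i=(g_{i1},\ldots,g_{iK})$ to the global
constraints $\gb(\yb):=\sum_i\gb_i(\yb_i)\le\mathbf 0$. Put
$\cG=\prod_i\cG_i$ and $\cG_0=\prod_i\cG_{i0}$. For a fixed $\mu>0$,
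the penalized problem is
\begin{equation}\label{eq:prob}
\min_{\yb\in\cG}\ \Phi(\yb):=\sum_{i\in\cA}\phi_i(\yb_i)
+\frac{\mu}{2N}\|\gb^+(\yb)\|^2 .
\end{equation}
Its optimal value is $\Phi^*$ and its optimal set is $\Ys$.

\subsection{The Algorithm}

The algorithm of \cite{MLZB} starts from a possibly random
$\yb(0)\in\cG_0$, sets $\eb_i(0)=\gb_i(\yb_i(0))$, and iterates
\begin{subequations}\label{eq:alg}
\begin{align}
\zb_i(t)&=P_{\cG_{i0}}\big(\yb_i(t)-\gamma_t(\qb_i(t)+\Vb_i(t))\big),
\label{eq:alg-a}\\
\yb_i(t+1)&=P_{\cG_{i0}}\Big(\zb_i(t)
-\beta_{it}\sum_{k\in\cK_{it}}\nb_{ik}\Big),\label{eq:alg-b}\\
\eb_i(t+1)&=\sum_{j\in\cA}w_{ij}(t)\eb_j(t)
+\gb_i(\yb_i(t+1))-\gb_i(\yb_i(t)),\label{eq:alg-c}
\end{align}
\end{subequations}
where $\Vb_i(t)$ is noise and, with $\partial$ denoting a chosen
subgradient,
\begin{equation}\label{eq:q}
\qb_i(t)=\partial\phi_i(\yb_i(t))
+\mu\sum_{k=1}^K e_{ik}^+(t)\,\partial g_{ik}(\yb_i(t)).
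\end{equation}
If $c_{ik}(\zb_i(t))>0$, the correction in \eqref{eq:alg-b} is
$\nb_{ik}=c_{ik}(\zb_i(t))\,\db_{ik}/\|\db_{ik}\|^2$ with
$\db_{ik}=\partial c_{ik}(\zb_i(t))$. Otherwise $\nb_{ik}=\mathbf 0$.
The step sizes $\gamma_t>0$, the matrices $W(t)=[w_{ij}(t)]$ and the
parameters
$\beta_{it}\in[\underline\beta_i,\bar\beta_i]\subset(0,2/s_i)$ are
deterministic.

Let $\cF_t$ be generated by $\yb(0)$ and by the noise and index sets
of the iterations before $t$, and write $\E_t=\E[\,\cdot\mid\cF_t]$.
The index set $\cK_{it}$ is independent of $\cF_t$ and has the uniform
distribution $\mathcal U_i$ on the $s_i$-element subsets of
$\tilde\cK_i$.

\subsection{Assumptions}

The hypotheses are those of \cite{MLZB}, with the conventions spelled
out in Remark~\ref{rem:conv}.

\begin{assm}\label{as:prob}
The data of \eqref{eq:prob} have these properties.
\begin{enumerate}
\item[a.] Each $\cG_{i0}$ is closed and convex, and each $\cG_i$ is
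nonempty.
\item[b.] On $\cG_{i0}$, both $\phi_i$ and $g_{ik}$ are convex and
$L$-Lipschitz. On $\cG_0$, $\Phi$ is $L$-Lipschitz.
\item[c.] On $\cG_{i0}$, each $c_{ik}$ is convex and $L$-Lipschitz,
and, for a constant $C>0$,
\begin{equation}\label{eq:reg}
\dist_{\cG_i}^2(\ub)\le C\,\E_{\cK\sim\mathcal U_i}
\Big[\sum_{k\in\cK}c_{ik}^+(\ub)^2\Big],\qquad \ub\in\cG_{i0}.
\end{equation}
\item[d.] $\Ys\neq\emptyset$.
\end{enumerate}
\end{assm}

\begin{assm}\label{as:noise}
For all $t$, $\E_t[\Vb(t)]=\mathbf 0$ and
$\E_t\|\Vb(t)\|^2\le\nu<\infty$.
\end{assm}

\begin{assm}\label{as:graph}
Every $W(t)$ is doubly stochastic with positive diagonal, and its
nonzero entries are at least $w_{\min}>0$. For some $Q\ge1$ and every
$k\in\N$, the pairs $(i,j)$ with $w_{ij}(t)>0$ for some
$t\in\{k+1,\ldots,k+Q\}$ form a strongly connected graph on $\cA$.
\end{assm}

\begin{assm}\label{as:step}
$\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.
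\end{assm}

\begin{remark}\label{rem:conv}
Three points are implicit in \cite{MLZB}. First, the Lipschitz bounds
apply also to the subgradients in use, which are chosen measurably.
Second, the noise conditions are written there for points of $\cG$ but
are applied at every iterate, as in Assumption~\ref{as:noise}.

Third, the customary positive diagonal is not listed there. If it is
simply omitted, both the consensus bound quoted in
\cite[Lemma~2]{MLZB} and the main theorem fail. Take $N=K=2$, $\mu=1$,
no noise, $\cG_i=\cG_{i0}=[0,1]$, $\phi_i(y_i)=-y_i$, and
\[
\gb_1(y_1)=(y_1+1,\,y_1-1),\qquad \gb_2(y_2)=(y_2-1,\,y_2+1),\qquad
W(t)=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
From $\yb(0)=\mathbf 0$ the agents swap the estimates $\pm(1,-1)$
forever, with $\qb(t)=\yb(t)=\mathbf 0$. Yet
$\Phi(\yb)=\frac12(y_1+y_2)^2-(y_1+y_2)$ is minimal only when
$y_1+y_2=1$. We use the positive diagonal only to obtain
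\eqref{eq:mix} below, and any other condition that gives
\eqref{eq:mix} would serve equally well.
\end{remark}

\subsection{Preliminaries}

Let $\bar\eb(t)=\frac1N\sum_i\eb_i(t)$. Summing \eqref{eq:alg-c} over
$i$ shows by induction that $\bar\eb(t)=\gb(\yb(t))/N$. As in
\cite{MLZB}, put
\[
a_t=\sum_{i\in\cA}\|\eb_i(t)-\bar\eb(t)\|^2,\qquad
\tilde\beta=\inf_{i,t}\frac{\beta_{it}(2-s_i\beta_{it})}{L^2}>0,
\qquad \rho=\frac{\tilde\beta}{4C}.
\]
We also write
\[
\xb(t)=P_\cG(\yb(t)),\qquad d_t=\|\yb(t)-\xb(t)\|,\qquad
u_t=2\gamma_t\big(\Phi(\xb(t))-\Phi^*\big)+2\rho d_t^2\ \ge 0 .
\]
A single round of averaging need not reduce $a_t$, but it does reduce
an equivalent quantity.

\begin{lemma}\label{lem:track}
Let Assumptions~\ref{as:prob} and~\ref{as:graph} hold and let $m=NQ$.
There are constants $\theta\in(0,1]$ and $B>0$, and $\cF_t$-measurable
variables $r_t\ge0$, such that $a_t\le r_t^2\le m^2a_t$ and
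\begin{equation}\label{eq:track}
r_{t+1}^2\le(1-\theta)r_t^2+B\|\yb(t+1)-\yb(t)\|^2,\qquad t\in\N.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bdelta(t)$ be the matrix with rows $(\eb_i(t)-\bar\eb(t))\T$.
Put $\Psi(t,j)=W(t+j-1)\cdots W(t)$, with $\Psi(t,0)=I$. As $j$
increases, the support of a column of $\Psi(t,j)$ never shrinks,
because the diagonals are positive. By strong connectivity, it grows
during each block of $Q$ factors after $W(t)$ until it is all of
$\cA$. Hence every entry of $\Psi(t,m)$ is positive, and so is at
least $\omega:=w_{\min}^m$. The matrix
$\Psi(t,m)-\frac{\omega}{N}\mathbf 1\mathbf 1\T$ is then nonnegative
with row and column sums $1-\omega$, so its spectral norm is at most
$1-\omega$. Since $\mathbf 1\T\bdelta(t)=\mathbf 0$,
\begin{equation}\label{eq:mix}
\|\Psi(t,m)\bdelta(t)\|\le(1-\omega)\|\bdelta(t)\|.
\end{equation}

Define the norm $|X|_t=\sum_{j=0}^{m-1}\|\Psi(t,j)X\|$, which lies
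between $\|X\|$ and $m\|X\|$. Let $r_t=|\bdelta(t)|_t$ and
$\theta=\omega/m$. Shifting the index of summation gives
\[
|W(t)\bdelta(t)|_{t+1}
=r_t-\|\bdelta(t)\|+\|\Psi(t,m)\bdelta(t)\|\le(1-\theta)r_t .
\]
By \eqref{eq:alg-c}, the rows of $\bdelta(t+1)-W(t)\bdelta(t)$ are the
increments $\gb_i(\yb_i(t+1))-\gb_i(\yb_i(t))$ minus their mean.
Subtracting the mean does not increase $\|\cdot\|$, so
\[
r_{t+1}\le(1-\theta)r_t+mL\sqrt K\,\|\yb(t+1)-\yb(t)\|.
\]
Convexity of the square gives \eqref{eq:track} with
$B=m^2L^2K/\theta$.
\end{proof}

\section{Convergence Analysis}

We first estimate how much one iteration gains and how far it moves.
Adding these estimates to Lemma~\ref{lem:track} gives one inequality
(Theorem~\ref{thm:drift}), from which both parts of the main result
(Theorem~\ref{thm:main}) follow.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:prob}--\ref{as:graph} hold, let $\wb\in\Ys$ be
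$\cF_t$-measurable, and put $h=1+\|\yb(t)-\wb\|+r_t$. Then
\begin{subequations}
\begin{align}
\E_t\|\yb(t+1)-\wb\|^2&\le\|\yb(t)-\wb\|^2-u_t-\rho d_t^2
+\cO\big(\gamma_th(d_t+r_t)+\gamma_t^2h^2\big),\label{eq:gain}\\
\E_t\|\yb(t+1)-\yb(t)\|^2&\le 8d_t^2+\cO(\gamma_t^2h^2).
\label{eq:move}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
We omit the index $t$, and write $\yb'=\yb(t+1)$ and
$\ell=\gamma\|\qb+\Vb\|$. Projections are nonexpansive, so
$\|\zb-\yb\|\le\ell$.

\emph{The subgradient step.}
Replace every $\eb_i$ in \eqref{eq:q} by $\bar\eb=\gb(\yb)/N$. The
resulting vector $\bxi$ is a subgradient of $\Phi$ at $\yb$, and
$\|\qb-\bxi\|\le\mu L\sqrt K\,r$. As $\Phi$ is Lipschitz and $h\ge1$,
\begin{equation}\label{eq:lip}
\|\bxi\|=\cO(h),\qquad \Phi(\xb)-\Phi(\yb)=\cO(hd).
\end{equation}
Thus $\E_t\ell^2\le\gamma^2(\|\qb\|^2+\nu)=\cO(\gamma^2h^2)$. From
\eqref{eq:alg-a}, $\E_t\Vb=\mathbf 0$ and
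$\bxi\T(\yb-\wb)\ge\Phi(\yb)-\Phi^*$, we get
\begin{align}
\E_t\|\zb-\wb\|^2
&\le\|\yb-\wb\|^2-2\gamma\,\qb\T(\yb-\wb)+\E_t\ell^2\nonumber\\
&\le\|\yb-\wb\|^2-2\gamma\big(\Phi(\xb)-\Phi^*\big)
+\cO\big(\gamma h(d+r)+\gamma^2h^2\big).\label{eq:sub}
\end{align}

\emph{The feasibility step.}
For $\ub\in\cG$, the subgradient inequality for $c_{ik}$ gives
$\nb_{ik}\T(\zb_i-\ub_i)\ge\|\nb_{ik}\|^2\ge c_{ik}^+(\zb_i)^2/L^2$.
Also, $\|\sum_k\nb_{ik}\|^2\le s_i\sum_k\|\nb_{ik}\|^2$, with sums
over $\cK_{it}$. Hence \eqref{eq:alg-b} lowers the squared distance to
$\ub_i$ by at least
$\beta_{it}(2-s_i\beta_{it})\sum_k\|\nb_{ik}\|^2$. Summing over $i$,
\begin{equation}\label{eq:fejer}
\|\yb'-\ub\|^2\le\|\zb-\ub\|^2-f(\zb)^2,\qquad
f(\zb):=\Big(\tilde\beta\sum_{i\in\cA}\sum_{k\in\cK_{it}}
c_{ik}^+(\zb_i)^2\Big)^{1/2}.
\end{equation}
The function $f$ is $1$-Lipschitz on $\cG_0$, because
$\tilde\beta s_iL^2\le s_i\beta_{it}(2-s_i\beta_{it})\le1$. Therefore
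$f(\yb)^2\le(f(\zb)+\ell)^2\le\frac43f(\zb)^2+4\ell^2$. Since
$\E_tf(\yb)^2\ge4\rho d^2$ by \eqref{eq:reg}, it follows that
\[
\E_tf(\zb)^2\ge3\rho d^2-3\,\E_t\ell^2 .
\]
This bound, \eqref{eq:sub}, and \eqref{eq:fejer} with $\ub=\wb$ prove
\eqref{eq:gain}. With $\ub=\xb$, \eqref{eq:fejer} gives
$\|\yb'-\xb\|\le\|\zb-\xb\|\le d+\ell$. So
$\|\yb'-\yb\|\le2d+\ell$, which proves \eqref{eq:move}.
\end{proof}

The spare term $-\rho d_t^2$ in \eqref{eq:gain} does not shrink with
the step size. It can therefore pay for the term $8d_t^2$ that
\eqref{eq:move} feeds into \eqref{eq:track}. Fix any
$\eta\in(0,\rho/(8B))$ and define
\[
H_t(\wb)=1+\|\yb(t)-\wb\|^2+\eta r_t^2 .
\]

\begin{theorem}\label{thm:drift}
Under Assumptions~\ref{as:prob}--\ref{as:graph}, there are constants
$\kappa,M>0$ such that, for every $t\in\N$ and every
$\cF_t$-measurable $\wb\in\Ys$,
\begin{equation}\label{eq:drift}
\E_tH_{t+1}(\wb)+u_t+\kappa r_t^2\le(1+M\gamma_t^2)H_t(\wb).
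\end{equation}
\end{theorem}

\begin{proof}
Let $2\kappa=\min(\rho-8\eta B,\ \eta\theta)$. Apply $\E_t$ to
\eqref{eq:track}, insert \eqref{eq:move}, multiply by $\eta$, and add
\eqref{eq:gain}:
\[
\E_tH_{t+1}(\wb)\le H_t(\wb)-u_t-2\kappa(d_t^2+r_t^2)
+\cO\big(\gamma_th(d_t+r_t)+\gamma_t^2h^2\big).
\]
By the inequality $ab\le\kappa a^2+b^2/(4\kappa)$, the last term is at
most $\kappa(d_t^2+r_t^2)+\cO(\gamma_t^2h^2)$. Finally,
$h^2\le(2+1/\eta)H_t(\wb)$ by the Cauchy--Schwarz inequality.
\end{proof}

We now prove the main theorem of \cite{MLZB}, in a slightly stronger
form (see Remark~\ref{rem:compare}). For $0\le s\le t$, the running
averages are
\[
\tilde\yb(s,t)=\frac{\sum_{k=s}^t\gamma_k\yb(k)}{\sum_{k=s}^t\gamma_k},
\qquad
\tilde\xb(s,t)=\frac{\sum_{k=s}^t\gamma_k\xb(k)}{\sum_{k=s}^t\gamma_k}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:prob}--\ref{as:graph} hold, let
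$\gamma_t\to0$, and put $\bar\gamma=\sup_t\gamma_t$.
\begin{enumerate}
\item[(i)] Suppose that $\sup_t\E\,\dist_\Ys^2(\yb(t))<\infty$ and
$\E a_0<\infty$. For every $\epsilon>0$ there is a constant $D$ such
that, for all $0\le s\le t$,
\begin{align}
&\E\,\Phi(\tilde\xb(s,t))-\Phi^*
+\frac{\rho}{\bar\gamma}\,\E\|\tilde\yb(s,t)-\tilde\xb(s,t)\|^2
\le E_{s,t},\label{eq:rate}\\
&\text{where}\quad
E_{s,t}=\frac{\E[\dist_\Ys^2(\yb(s))+\epsilon a_s]
+D\sum_{k=s}^t\gamma_k^2}{2\sum_{k=s}^t\gamma_k}.\nonumber
\end{align}
If $\sum_t\gamma_t=\infty$, then $E_{s,t}\to0$ as $t\to\infty$, for
each $s$.
\item[(ii)] Under Assumption~\ref{as:step}, w.p.1, $a_t\to0$ and
$\yb(t)$ converges to a point of $\Ys$. In particular,
$\dist_\Ys(\yb(t))\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\eta$ so that also $\eta m^2\le\epsilon$, and let
$H_t^*=\min_{\wb\in\Ys}H_t(\wb)=1+\dist_\Ys^2(\yb(t))+\eta r_t^2$.
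Taking $\wb=P_\Ys(\yb(t))$ shows that \eqref{eq:drift} holds with
$H^*$ in place of $H(\wb)$. By induction every $\E H_t^*$ is finite,
and
\[
\E u_t\le\E H_t^*-\E H_{t+1}^*
+M\gamma_t^2\,\E[1+\dist_\Ys^2(\yb(t))]
+(M\eta\gamma_t^2-\kappa)\,\E r_t^2 .
\]
The last term is finite, and it is positive for only finitely many
$t$. Hence there is a $D$ such that the last two terms sum to at most
$D\gamma_t^2$ for all $t$. Telescoping, with $H_{t+1}^*\ge1$ and
$\eta r_s^2\le\epsilon a_s$, gives
\[
\sum_{k=s}^t\E u_k\le\E[\dist_\Ys^2(\yb(s))+\epsilon a_s]
+D\sum_{k=s}^t\gamma_k^2 .
\]
Since $u_k\ge2\gamma_k\big[\Phi(\xb(k))-\Phi^*
+\frac{\rho}{\bar\gamma}\|\yb(k)-\xb(k)\|^2\big]$, Jensen's inequality
yields \eqref{eq:rate}. If $\sum_t\gamma_t=\infty$, then
$\sum_{k=s}^t\gamma_k^2=o(\sum_{k=s}^t\gamma_k)$ because
$\gamma_t\to0$. As $\E a_s\le\E r_s^2<\infty$, we get $E_{s,t}\to0$.

(ii) By restricting to the events $\{\|\yb(0)\|\le n\}\in\cF_0$, we
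may assume that $\yb(0)$ is bounded. The products
$\Pi_t=\prod_{k<t}(1+M\gamma_k^2)$ increase to a finite limit. For a
fixed $\wb\in\Ys$, \eqref{eq:drift} says that
\[
\frac{H_t(\wb)}{\Pi_t}+\sum_{k<t}\frac{u_k+\kappa r_k^2}{\Pi_{k+1}}
\]
is a nonnegative supermartingale, so it has a finite limit w.p.1.
Thus, w.p.1, $\sum_t(u_t+\kappa r_t^2)<\infty$ and $H_t(\wb)$
converges for all $\wb$ in a countable dense subset of $\Ys$.

Fix such a sample path. Then $a_t\le r_t^2\to0$ and $d_t\to0$, and
$\liminf_t\Phi(\xb(t))=\Phi^*$ because $\sum_t\gamma_t=\infty$. Also,
$\|\yb(t)-\wb\|$ converges for $\wb$ in the dense subset, and hence,
by the triangle inequality, for every $\wb\in\Ys$. In particular,
$\yb(t)$ is bounded. So along some subsequence
$\Phi(\xb(t))\to\Phi^*$, while $\yb(t)$ and $\xb(t)$ tend to a common
limit $\yb^*$. Since $\cG$ is closed and $\Phi$ is continuous,
$\yb^*\in\Ys$. The whole sequence $\|\yb(t)-\yb^*\|$ therefore
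converges, and its limit is $0$.
\end{proof}

\begin{remark}\label{rem:compare}
In \cite[Theorem~3(i)]{MLZB}, the numerator of $E_{s,t}$ is
$\E v_s+\cO(\sum_{k=s}^tp_k)$, where
\begin{align*}
v_s&=\dist_\Ys^2(\yb(s))+\epsilon_aa_s+d_s^2
+\epsilon_b\sum_{k=0}^s\sigma^{s-k}
\big(d_k^2+\tfrac12D_3\gamma_k^2a_k\big),\\
p_k&=\gamma_k^2+\sigma^{2k+2}+\sum_{j=0}^k\sigma^{k-j}\gamma_j^2,
\end{align*}
for certain $\epsilon_a,\epsilon_b,\sigma\in(0,1)$ and $D_3>0$. That
bound follows from \eqref{eq:rate} with $\epsilon=\epsilon_a$, since
the additional terms are nonnegative. It too tends to $0$ when
$\sum_t\gamma_t=\infty$. Indeed, $\E v_s<\infty$ because
$d_k^2+\eta a_k\le H_k^*$, and
$\sum_{k\le t}p_k=\cO(1+\sum_{k\le t}\gamma_k^2)$. The condition
$\E a_0<\infty$ is implicit in that statement, since otherwise
$\E v_s=\infty$ for every $s$.
\end{remark}

\begin{remark}
The Lipschitz condition on $\Phi$ can be dropped, which allows, for
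example, affine global constraints on unbounded sets. It was used only
for \eqref{eq:lip}, and \eqref{eq:lip} follows from the other
hypotheses. Indeed, $\gb^+$ is constant on $\Ys$: otherwise, by strict
convexity of $\|\cdot\|^2$, the midpoint of two optimal points would
have a value below $\Phi^*$. Since $\|\xb-\wb\|\le\|\yb-\wb\|$, both
$\|\gb^+(\yb)\|$ and $\|\gb^+(\xb)\|$ are then $\cO(h)$. The Lipschitz
bounds on $\phi_i$ and $g_{ik}$ now give \eqref{eq:lip}.
\end{remark}

\section{Conclusion}

Both parts of the convergence theorem of Mai, La, Zhang and Battou
follow from the one-step inequality \eqref{eq:drift}. Its Lyapunov
function contains only the squared distance to an optimal point and a
small multiple of the squared disagreement, measured in a norm adapted
to the network. The same inequality gives convergence to a single
optimal point, and it does not require the penalized objective to be
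Lipschitz.

\end{document}
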